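# Tractability of Sparsest Integer Formulations for Binary Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

An integer formulation of a binary set is sparsest if the largest number of non-zeros in a row is as small as possible. We ask whether *some* sparsest formulation can be separated in polynomial time. For explicitly given packing programs, including knapsack problems, the answer is yes, although the minimal cover formulation is $\mathcal{NP}$-hard to separate. Our main result is that the answer is no for independence systems on $n$ elements given by a membership oracle. However their sparsest formulations are chosen, in the worst case either the inequalities need $2^{\Omega(n^{1/13})}$ bits or separation needs that many oracle calls, even with randomization. For sets of minimum sparsity 1 given by Boolean circuits, even $n^{1-\varepsilon}$-sparse formulations cannot be separated in polynomial time unless $\mathcal{NP}=\mathcal{RP}$.

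## 1 Introduction

An *integer formulation* of $X\subseteq\{0,1\}^n$ is a finite system of linear inequalities whose integer solutions are precisely the points of $X$. It is *$s$-sparse* if none of its inequalities has more than $s$ non-zero coefficients. The least possible $s$ is denoted by $\sigma(X)$, and formulations attaining it are *sparsest*. Such formulations are often exponentially large. To use one, we have to *separate* it: given a point, find a violated inequality of the system or confirm that there is none.

Hojny, Lüthen, and Pfetsch [9] studied $\sigma(X)$ and observed a tension between sparsity and separation. The completely dense formulation by no-good cuts can be separated with $n+1$ membership tests for $X$. In contrast, the minimal cover formulation of a knapsack set is sparsest and $\mathcal{NP}$-hard to separate [13]. However, a set has infinitely many sparsest formulations, and this example concerns only one of them. It leaves open whether the difficulty is caused by sparsity or by the choice of coefficients.

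We show that for knapsack sets it is caused by the coefficients. Every explicitly given packing program has a sparsest formulation that can be separated in polynomial time (Theorem 4).

The main result of this article is that, for independence systems given by a membership oracle, sparsity itself is the obstacle. Assign a sparsest formulation to every independence system on $n$ elements, in any way. Then the encoding length of the inequalities or the number of oracle calls needed for separation is $2^{\Omega(n^{1/13})}$ in the worst case (Theorem 14). The bound is unconditional, and it holds for randomized algorithms with unlimited computation. It concerns exactly minimum sparsity. For sets that need not be down-closed, we obtain a gap of $1$ versus $n^{1-\varepsilon}$ under the assumption $\mathcal{NP}\ne\mathcal{RP}$ (Theorem 17).

Earlier work has examined the strength of sparse cutting planes [3, 4] and the size of integer formulations [10, 12]. Hardness results for separation, such as [2, 13], concern prescribed families of inequalities. We know of no earlier lower bound that covers all sparsest formulations.

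Several of our ingredients have precedents. The rankings in Section 2 are related to the isolating lemma [14] and to conflict-free colorings [7]. Reweighting solutions to make exact optimization easy is used in mechanism design [5], where there are also oracle lower bounds for other problems [6]. Hiding a circuit from an oracle algorithm is a classical technique [11], and Lemma 11 adapts the fact that small DNF formulas have low average sensitivity [1].

**Assumptions** We identify subsets of $[n]$ with their incidence vectors and assume $n\ge2$. An *independence system* is a non-empty set $X\subsetneq\{0,1\}^n$ that is closed under taking subsets. Sets outside $X$ are *infeasible*, and minimal infeasible sets are *circuits*. Encoding lengths are binary, as in [8].

## 2 Tractable Sparsest Formulations

For independence systems, the minimum sparsity is easy to describe; compare [9, Lemma 1].

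**Lemma 1.** *If $X$ is an independence system, then $\sigma(X)$ is the largest size of a circuit.*

*Proof.* The box constraints and the inequalities $\sum_{i\in C}(1-x_i)\ge1$ for all circuits $C$ form an integer formulation. Conversely, a valid inequality violated by a circuit $C$ has a non-zero coefficient on every $i\in C$, because $C\setminus\{i\}$ satisfies it. □

The right-hand side $1$ can be replaced by any number in $(0,1]$. We use this freedom to give priorities to the inequalities.

**Definition 2.** Let $\mathcal C$ be a family of infeasible sets that includes all circuits. A map $\kappa\colon\mathcal C\to\mathbb Z_{\ge0}$ is an *isolating ranking* if every infeasible set $S$ contains a unique member $C(S)\in\mathcal C$ of smallest $\kappa$-value.

**Lemma 3.** *Let $\kappa$ be an isolating ranking for an independence system $X$. The box constraints and*

$$\sum_{i\in C}(1-x_i)\ge n^{-\kappa(C)},\qquad C\in\mathcal C,\tag{1}$$

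*form an integer formulation of $X$. It can be separated by testing at most $n$ sets $S$ for infeasibility and checking (1) for the corresponding sets $C(S)$.*

*Proof.* The left-hand sides are at least $1$ on $X$, and one of them is $0$ at each infeasible binary point. Hence the system is an integer formulation.

Let $x\in[0,1]^n$, and put $S_\lambda=\{i:x_i\ge\lambda\}$ for $\lambda\in\{x_1,\dots,x_n\}$. Suppose $x$ violates (1) for $C$, and let $\lambda=\min_{i\in C}x_i$. Then $C\subseteq S_\lambda$ and $1-\lambda<n^{-\kappa(C)}$. The set $C'=C(S_\lambda)$ either equals $C$ or satisfies $\kappa(C')\le\kappa(C)-1$. In the second case,

$$\sum_{i\in C'}(1-x_i)\le n(1-\lambda)<n^{1-\kappa(C)}\le n^{-\kappa(C')}.$$

In both cases, $x$ violates the inequality for $C(S_\lambda)$. □

**Theorem 4.** *Let $X=\{x\in\{0,1\}^n:Ax\le b\}\ne\{0,1\}^n$, where $A\in\mathbb Z_{\ge0}^{m\times n}$ and $b\in\mathbb Z_{\ge0}^m$. Then $X$ has a sparsest formulation that can be separated in time polynomial in the size of $A$, $b$, and the given point. Its left-hand side coefficients are in $\{0,\pm1\}$, and its right-hand sides have $O(mn^3\log n)$ bits.*

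*Proof.* For each row $j$, order the variables by non-increasing coefficient, and let $r_j(i)\in[n]$ be the place of $i$ in this order. For a circuit $C$ whose first violated row is $j$, define

$$\kappa(C)=(m|C|+j)\,n^2+\sum_{i\in C}r_j(i).$$

The sum lies in $[1,n^2]$. Thus $\kappa$ compares circuits first by size, then by $j$, and then by the sum.

Given an infeasible set $S$, let $t$ be the least size of an infeasible subset. Let $j$ be the first row violated by a $t$-subset of $S$, and let $C^\star$ consist of the first $t$ elements of $S$ in the order of row $j$. All three are found by scanning the sorted rows.

The set $C^\star$ violates row $j$ and no earlier row, and it is a circuit by the choice of $t$. Every other circuit in $S$ is larger, or has a later first violated row, or has a larger sum. So $\kappa$ is isolating with $C(S)=C^\star$, and Lemmas 1 and 3 apply. □

By the ellipsoid method [8], one can optimize over this relaxation in polynomial time. The relaxation is weak, but rounding up the right-hand sides in (1) recovers the usual circuit inequalities. For knapsack sets, it is this rounding that makes separation $\mathcal{NP}$-hard. Complementing the variables gives the same result for covering programs.

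**Example 5.** For a matroid with rank function $\operatorname{rk}$, let $\mathcal C=\{C:|C|=\operatorname{rk}(C)+1\}$ and $\kappa(C)=(n-\operatorname{rk}(C))n^2+\sum_{i\in C}i$. The members of maximum rank inside a dependent set $S$ are the bases of an elongation of the restriction to $S$. Their lightest member is unique and is found greedily. Hence every matroid of rank $r$ has an $(r+1)$-sparse formulation that can be separated in oracle-polynomial time.

For arbitrary independence systems, the same method needs few oracle calls but produces very long numbers.

**Proposition 6.** *Every independence system has a sparsest formulation that can be separated with $n(n+1)$ membership queries. Its right-hand sides have $2^{O(n)}$ bits.*

*Proof.* Use $\kappa(C)=\sum_{i\in C}2^i$ on the circuits. To compute $C(S)$, go through the elements of $S$ in decreasing order and delete each one whose removal leaves an infeasible set. □

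## 3 Covering Violated Circuits by Queries

We now show that long numbers cannot be avoided. The following definition asks for less than separation, because the algorithm need not produce an inequality.

**Definition 7.** A *$(k,\varphi,\tau)$-scheme* in dimension $n$ consists of two parts.

1. For every independence system $X\subseteq\{0,1\}^n$ with $\sigma(X)\le k$, there is a $k$-sparse integer formulation with solution set $P_X$. Each infeasible binary point violates one of its inequalities that is rational and has encoding length at most $\varphi$.
2. A randomized algorithm decides whether $x\in P_X$ with error probability at most $1/3$, using at most $\tau$ membership queries to $X$. It must do so for all such $X$ and all $x\in[0,1]^n$ whose entries are multiples of $2^{-2\varphi-1}$.

The polyhedron $P_X$ may depend on $X$ in any way, but not on the random bits.

Here is the idea of the lower bound. The algorithm can notice a circuit only by querying a set that contains it and no other circuit. We deduce that the circuits responsible for violations at a given point lie in a few query sets, which contain hardly any others. Violation therefore behaves like a conjunction of conditions on single variables. This conflicts with convexity, which makes variables compete for the same slack. The difficulty is to locate the conflict, since the coefficients may have different orders of magnitude for every circuit. Section 4 does this by a simultaneous binary search.

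Until the end of the proof of Theorem 14, let $k$ be sufficiently large, let $n\ge2^{91}k$, and put

$$h=\lfloor k^{1/13}\rfloor,\qquad R=2^h,\qquad d=100h^2,\qquad T=(h+1)d+2.$$

Assume that there is a scheme with $\varphi,\tau<2^{h/2}$. After a majority vote over $O(k)$ repetitions, its algorithm makes at most $2^h$ queries and errs with probability at most $2^{-3k}$. A choice of its random bits is a *seed*.

**The instances.** Let $q=2^{90}$, and index $2kq$ of the variables by $(i,a,\beta)\in[k]\times\{0,1\}\times[q]$. We call $i$ the *position*, $(i,a)$ the *slot*, and $\beta$ the *label*. The other variables are unconstrained. Let $X_0$ consist of the sets with at most one element in each slot.

An *edge* is a $k$-set with one element at each position. For a family $H$ of edges, let $X_H$ consist of the members of $X_0$ that contain no edge of $H$. Its circuits have size $2$ or $k$, so the scheme provides a polyhedron $P_H$. For $H=\{C\}$ we write $X_C$ and $P_C$.

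The *levels* are the elements of $L=\{\bot,0,1,\dots,R\}$, where $\bot<0$. Level $\bot$ stands for the value $1$, and level $\ell\ge0$ for the value

$$1-2^{-\min\{R-\ell,\;2\varphi+1\}}.$$

Thus raising a level decreases the variable. For an edge $C$ and $v\in L^k$, the point $x(C,v)$ has level $v_i$ on the element of $C$ at position $i$ and is zero outside $C$. The pair $(C,v)$ is *violated* if $x(C,v)\notin P_C$, and *satisfied* otherwise. We write $v[i\mapsto\ell]$ for $v$ with entry $i$ replaced by $\ell$.

**Lemma 8.**

*(a) Let $x\in[0,1]^n$ have its support in $X_0$, and let $x|_C$ agree with $x$ on $C$ and vanish elsewhere. Then $x\notin P_H$ if and only if $x|_C\notin P_H$ for some $C\in H$.*

*(b) If $(C,v)$ is violated and $v'\le v$, then $(C,v')$ is violated.*

*(c) If all entries of $v$ are at most $0$, then $(C,v)$ is violated. If some entry equals $R$, it is satisfied.*

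*(d) Let $i\ne i'$ and $0\le v_i,v_{i'}<R$. If $C$ is satisfied with both $v[i\mapsto v_i+1,\ i'\mapsto\bot]$ and $v[i\mapsto\bot,\ i'\mapsto v_{i'}+1]$, then $(C,v)$ is satisfied.*

*Proof.* (a) Suppose $x$ violates an inequality of $P_H$, and let $Z$ be the intersection of their supports. If $Z\in X_H$, then $x|_Z\in\operatorname{conv}(X_H)$ would violate it too. So $Z$ contains an edge of $H$. As the inequality is $k$-sparse, its support is exactly this edge. Applying this observation to $x$ and to $x|_C$ proves both directions.

(b) An inequality of $P_C$ violated by $x(C,v)$ has support $C$. It is violated at a vertex of $[0,1]^C$, which must be $C$ itself. It holds for every $C\setminus\{e\}$, so all its coefficients on $C$ are positive when it is written in the form $\alpha^\top x\le\beta$. It therefore stays violated when entries on $C$ increase.

(c) The point $C$ violates an inequality of encoding length at most $\varphi$. The violation is at least $2^{-\varphi}$, and the coefficient vector has 1-norm at most $2^\varphi$. Changing each entry by at most $2^{-2\varphi-1}$ preserves the violation. If an entry of $v$ equals $R$, then the support of $x(C,v)$ is a proper subset of $C$, so $x(C,v)\in\operatorname{conv}(X_C)$.

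(d) Raising a level by one at most doubles the distance of the value from $1$. Hence the midpoint of the two satisfied points is coordinatewise at least $x(C,v)$. It belongs to $P_C$, and the proof of (b) gives the claim. □

The labels serve to hide edges from each other. Call $v\in L^k$ *admissible* if at most $T$ entries differ from $\bot$. There are at most $2^{3Th}$ admissible vectors. The *local run* of $(C,v)$ is the run of the algorithm on $x(C,v)$ with oracle $X_C$.

Let $S$ contain exactly one element of each slot. A seed is *good for $S$* if the following holds for all edges $C\subseteq S$ and all admissible $v$: every query of the local run that belongs to $X_0$ has at most $k/30$ elements in $S\setminus C$.

**Lemma 9.** *There is a set $S$ for which the seed is good with probability at least $1/2$.*

*Proof.* Fix a seed and choose the labels of $S$ independently and uniformly. A local run for $C$ is independent of the $k$ labels of $S\setminus C$. A query in $X_0$ contains more than $k/30$ of these elements with probability at most $2^kq^{-k/30}=2^{-2k}$. There are at most $2^k2^{3Th}2^h$ queries to consider. Thus the seed is good for at least half of all $S$, and averaging proves the lemma. □

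Fix such a set $S$. From now on all edges lie in $S$. An assignment $u\colon S\to L$ defines a point $x(u)$ that vanishes outside $S$, and a level vector $u_C$ for each edge $C$. We call $C$ violated, satisfied, or admissible *under $u$* according to $u_C$. For a distribution $\pi$ on edges and $A\subseteq S$, let $\pi(A)$ be the probability that the edge is contained in $A$.

**Lemma 10.** *Let $u\colon S\to L$ and $0<\delta<1$, and let $\pi$ be a distribution on edges that are admissible under $u$. Suppose that*

$$\pi(A)\le\frac{\delta^2}{100k^22^h}\tag{2}$$

*whenever $|A\setminus C|\le k/30$ for some $C$ in the support of $\pi$. Then there is a family $\mathcal A$ of at most $2^h$ subsets of $S$ such that*

*(i) the violated edges contained in no member of $\mathcal A$ have measure at most $\delta$;*

*(ii) for each $A\in\mathcal A$, the satisfied edges contained in $A$ have measure at most $\delta$.*

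*Proof.* Draw $m=\lceil2k/\delta\rceil$ independent samples from $\pi$, and let $H$ be the family of satisfied samples. Independently draw a seed. Say that $C$ *sees* $C'$ if the local run of $(C,u_C)$ has a query in $X_0$ that contains $C'$. For a good seed, (2) shows that each $C$ in the support of $\pi$ sees a set of measure at most $\xi=\delta^2/(100k^2)$. Consider the following conditions.

1. Every $A\subseteq S$ whose satisfied edges have measure above $\delta$ contains an edge of $H$. This fails with probability at most $4^ke^{-2k}$.
2. No sample sees another sample. For a good seed, this fails with probability at most $m^2\xi\le9/100$.
3. The edges that see a sample have measure at most $\delta$. For a good seed, this fails with probability at most $m\xi/\delta\le3/(100k)$, by Markov's inequality.
4. The algorithm is correct on $x(u)$ with oracle $X_H$. For every edge $C$, it is also correct on $x(C,u_C)$ with oracles $X_C$ and $X_{H\cup\{C\}}$, and on $x(u)$ with oracle $X_{H\cup\{C\}}$. Since $H$ is independent of the seed, this fails with probability at most $(3\cdot2^k+1)2^{-3k}$.

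By Lemma 9, we can fix samples and a seed for which all four conditions hold.

If $C$ sees no other edge of a family $H'\ni C$, its local run receives the same answers from $X_{H'}$ as from $X_C$. Conditions 2 and 4 therefore give $x(C,u_C)\in P_H$ for all $C\in H$. By Lemma 8(a), $x(u)\in P_H$.

Run the algorithm on $x(u)$ with oracle $X_H$. Let $\mathcal A$ consist of the positively answered queries, intersected with $S$. They contain no edge of $H$, so condition 1 gives (ii).

Suppose a violated edge $C$ lies in no member of $\mathcal A$ and sees no sample. Adding $C$ to $H$ changes no answer in the run on $x(u)$, so $x(u)\in P_{H\cup\{C\}}$. The local run of $C$ is unaffected by $H$, so $x(C,u_C)\notin P_{H\cup\{C\}}$. This contradicts Lemma 8(a). Hence (i) follows from condition 3. □

## 4 The Lower Bound for Independence Systems

Since $S$ has two elements at each position, we identify its edges with vectors $\omega\in\{0,1\}^k$. For $U\subseteq[k]$, let $\omega\oplus U$ be the edge obtained by switching the positions in $U$. Our first goal is to show that switching a few random positions rarely matters.

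Put $\eta=6T^2h/k$. Call $\omega$ *robust* if the following holds for every admissible $v$ with $(\omega,v)$ violated and every $t\le T$: for a uniformly random $t$-subset $U$ of $[k]$, the pair $(\omega\oplus U,v)$ is satisfied with probability at most $\eta$. If $U$ is instead drawn from the complement of a fixed set of at most $T$ positions, this probability is at most $2\eta$, because $T^2/k\le1/2$.

**Lemma 11.** *A uniformly random edge is robust with probability at least $1-2^{-Th}$.*

*Proof.* Fix an admissible $v$, and give level $v_i$ to both elements at position $i$. Put $w=5Th$. A set $A$ as in Lemma 10 contains at most $2^{k/30}$ edges, so (2) holds for the uniform distribution and $\delta=2^{-w}$. Let $\mathcal A$ be the resulting family. Let $Z$ be the set of satisfied edges contained in one of its members; it has measure at most $2^h\delta$.

Discard an edge $\omega$ in any of the following cases:

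- it is violated and lies in no member of $\mathcal A$;
- it lies in a member of $\mathcal A$ that omits more than $w$ elements of $S$;
- for some $t\in[T]$, switching a random $t$-set takes it into $Z$ with probability above $1/k$.

These sets have measure at most $\delta$, $2^h\delta$, and $Tk2^h\delta$, respectively. The last bound is Markov's inequality, as $\omega\oplus U$ is uniform.

A remaining violated edge lies in some $A\in\mathcal A$ that omits at most $w$ elements. Switching $U$ leaves $A$ with probability at most $Tw/k$. So the new edge is satisfied with probability at most $(Tw+1)/k\le\eta$. Over all admissible $v$, the discarded measure is at most $2^{3Th}\cdot3Tk2^h\delta\le2^{-Th}$. □

Robustness protects violated pairs. A symmetry argument extends it to satisfied pairs.

**Lemma 12.** *Fix $J\subseteq[k]$ with $|J|\le T$. Consider a deterministic procedure that accesses an edge $\omega$ only through at most $m\ge1$ adaptive tests "is $(\omega\oplus J',v)$ violated?", where $J'\subseteq J$ and $v$ is admissible. Let $\omega$ be uniform, and let $U$ be an independent uniform subset of $[k]\setminus J$ of a given size at most $T$. The outcomes for $\omega$ and $\omega\oplus U$ differ with probability at most $5m\eta$.*

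*Proof.* If the outcomes differ, there is a first test at which they do. The two edges are exchangeable. It therefore suffices to bound the probability that this test says "violated" for $\omega$ and "satisfied" for $\omega\oplus U$, and to double the bound.

All edges $\omega\oplus J'$ are robust except with probability $2^{T-Th}$. In that case, each test that says "violated" for $\omega$ changes with probability at most $2\eta$. The total is at most $2(2m\eta+2^{T-Th})\le5m\eta$. □

**The search process.** Choose the following independently and uniformly: an edge $\omega^0$, a sequence of distinct positions $i_1,\dots,i_T$, and *checkpoints*

$$j_r\in\{rd,\dots,rd+d-1\},\qquad r=0,\dots,h.$$

The state at time $t$ is $(\omega^t,v^t)$, where $\omega^t=\omega^0\oplus\{i_1,\dots,i_t\}$ and $v^0=(\bot,\dots,\bot)$. A position is *free* at time $t$ if it is not among $i_1,\dots,i_t$. A free position $i$ *accepts* a level $\ell$ at time $t$ if $(\omega^t\oplus\{i\},\,v^t[i\mapsto\ell])$ is violated.

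Let $\Delta_r=2^{h-r}$ for $0\le r\le h$, let $\Delta_{h+1}=1$, and let $f_{-2}=f_{-1}=0$. We define the vectors $v^t$ and functions $f_r$ by two rules.

- A time $t<T$ belongs to *stage* $r=\lfloor t/d\rfloor$. The *options* of a free position $i$ are
$$O_r(i)=\bigl\{\min\{R,\ f_{r-2}(i)+c\Delta_r\}:c=0,1,2,3\bigr\}.$$
Let $g_t(i)$ be the largest option accepted at time $t$, or $\bot$ if there is none. Put $v^{t+1}=v^t[i_{t+1}\mapsto g_t(i_{t+1})]$.
- For $0\le r\le h$ and $i$ free at time $j_r$, put $f_r(i)=f_{r-1}(i)+\Delta_r$ if $i$ accepts this level at time $j_r$. Otherwise put $f_r(i)=f_{r-1}(i)$.

Thus $f_r(i)$ is the current estimate in a binary search for the largest level accepted by $i$. Lemma 8(c) gives $f_0=0$. By induction, $f_r(i)+\Delta_r\le R$ and $f_r(i)\in O_r(i)$. Also, $f_h(i)\in O_{h+1}(i)$.

The options use $f_{r-2}$ rather than $f_{r-1}$ so that *stages $r$ and $r+1$ do not depend on $j_r$*. This is needed for the next lemma, which says that levels found at a checkpoint are still accepted in the following stage.

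**Lemma 13.** *Let $0\le r\le h$ and $(r+1)d\le t\le\min\{(r+2)d,\,T-1\}$. Let $i$ be a uniformly random free position at time $t$. With probability at most $10h/d$, the state at time $t$ is violated but $i$ does not accept $g_{j_r}(i)$ at time $t$.*

*Proof.* Condition on $\omega^0$, on $i_1,\dots,i_{rd}$, and on $j_0,\dots,j_{r-1}$. Let $W$ be the set of free positions at time $rd$, and let $m=t-rd$. A *history* $I$ is a sequence of at most $m$ distinct positions in $W$. It determines the subsequent states. If it is shorter than $m$, it also determines the next function $g$, which we denote by $g_I$.

For each $i\in W$, fix nine distinct levels that include $\bot$, $O_r(i)$, and $O_{r+1}(i)$. Every value $g_I(i)$ is among them.

*Realizing the process at one point.* Choose $o_i$ from these nine levels, independently and uniformly for $i\in W$. Let $W(I)$ be the set of positions $i$ that are free after $I$ and satisfy $g_I(i)=o_i$. Call $o$ *balanced* if

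$$\frac{k}{10}\le|W(I)|\le\Bigl(1+\frac1{10T}\Bigr)\frac k9$$

for all histories shorter than $m$. By Hoeffding's inequality, this fails for one history with probability $\exp(-\Omega(k/T^2))$, even after conditioning on any $T$ entries of $o$. There are at most $k^T$ histories. So $o$ is balanced with probability at least $1/2$ under any such conditioning.

For balanced $o$, consider the following experiment. Build a history $I$ of length $m$ by choosing each next position uniformly from the current set $W(\cdot)$. Write $I_j$ for its first $j$ entries. Then choose $j\in\{0,\dots,d-1\}$ and $i\in W(I_j)$ uniformly.

Fix a triple $(I,j,i)$ with $i\notin I$. In the original process, with $j=j_r-rd$, it has probability at most $d^{-1}(k-T)^{-(m+1)}$. The probability that $o$ is balanced and the new experiment produces it is at least

$$9^{-(m+1)}\cdot\frac12\cdot\frac1d\left(\frac{9}{(1+\frac1{10T})k}\right)^{m+1}.$$

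The ratio of the two expressions is at most $4$. It thus suffices to bound the failure probability in the new experiment, for fixed balanced $o$ and with $i\notin I$, by $2.5h/d$.

For $i\in W$, let $e_i$ be the element of $S$ at position $i$ that is not in $\omega^{rd}$. Define $u$ by giving the elements of $\omega^{rd}$ the levels $v^{rd}$, each $e_i$ the level $o_i$, and all other elements the level $\bot$. Put

$$C=\omega^{rd}\oplus I,\qquad C'=\omega^{rd}\oplus(I\cup\{i\}).$$

Both edges are admissible under $u$. Failure means that $C$ is violated and $C'$ is satisfied under $u$.

*Applying the covering lemma.* Let $\pi$ be the average of the distributions of $C$ and $C'$. A set $A$ as in Lemma 10 contains at most $k/30+T$ of the elements $e_i$. Each step picks one of these with conditional probability at most $1/2$, so $\pi(A)\le2^{-d}$. Hence (2) holds with $\delta=2^{-2h}$. Let $\mathcal A$ be the resulting family.

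For $A\in\mathcal A$, let $a_j$ be the fraction of positions $p\in W(I_j)$ with $e_p\in A$. The element chosen in step $j+1$ lies in $A$ with conditional probability $a_j$. Taking conditional expectations successively gives

$$\mathbb E\Bigl[\mathbf 1_{\{C\subseteq A\}}\prod_{j<d}a_j^{-1}\Bigr]\le1.$$

Since $a^{-1}\ge e^{1-a}$, we obtain

$$\Pr\Bigl[C\subseteq A\ \text{ and }\ \sum_{j<d}(1-a_j)\ge2h\Bigr]\le e^{-2h}.\tag{3}$$

Given $I$, let $A$ be the first member of $\mathcal A$ containing $C$, if there is one. Unless the event in (3) occurs, we have $e_i\in A$, and hence $C'\subseteq A$, except with probability $2h/d$. Together with Lemma 10(i) and (ii), this bounds the failure probability by

$$2\delta+2\cdot2^h\delta+2^he^{-2h}+\frac{2h}d\le\frac{2.5h}{d}.\qquad\square$$

We can now prove the main result.

**Theorem 14.** *Let $k$ be sufficiently large and $n\ge2^{91}k$. Every $(k,\varphi,\tau)$-scheme in dimension $n$ satisfies*

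$$\max\{\varphi,\tau\}\ge2^{\lfloor k^{1/13}\rfloor/2}.$$

*Proof.* Suppose not, and run the search process. Call $i_{T-1}$ and $i_T$ the *final positions*. When discussing one of them, let $j_{h+1}$ denote the last time at which it is free. We exclude three events.

*Event 1: some state is satisfied.* The initial state is violated by Lemma 8(c). Each $\omega^t$ is uniform. If it is robust and the state at time $t$ is violated, then $i_{t+1}$ accepts $\bot$ except with probability $2\eta$. If it does, the next state is violated. By Lemma 11, Event 1 has probability at most $T(2\eta+2^{-Th})=o(1)$.

*Event 2: for a final position $i$ and some $r\le h$, the state at time $j_{r+1}$ is violated, but $i$ does not accept $g_{j_r}(i)$ at that time.* For $r<h$, the checkpoint $j_{r+1}$ does not influence the process up to the end of its stage, so we may condition on it. Lemma 13 bounds the probability of Event 2 by $2(h+1)\cdot10h/d\le1/4$.

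*Event 3: for a final position $i$ and some $r\le h$, position $i$ does not accept $\ell=f_{r-1}(i)+\Delta_r$ at time $j_r$, but $(\omega^T,v^{j_r}[i\mapsto\ell])$ is violated.* Condition on the checkpoints, on $i_1,\dots,i_{j_r}$, and on $i$. Let $J$ consist of these positions. Running the process up to time $j_r$ and computing $f_r(i)$ is a procedure as in Lemma 12 with at most $T(h+5)\le2Th$ tests.

The set $U=\{i_{j_r+1},\dots,i_T\}\setminus\{i\}$ is uniform outside $J$. If the procedure has the same outcomes for $\omega^0$ and $\omega^0\oplus U$, then its last test in the second run is exactly $(\omega^T,v^{j_r}[i\mapsto\ell])$. So Event 3 has probability at most

$$2(h+1)\cdot10Th\,\eta=O(h^{12}/k)=o(1).$$

Fix an outcome in which none of the three events occurs, and let $i$ be a final position.

We claim that $i$ accepts $f_{r-1}(i)$ at time $j_r$ for $r=0,\dots,h+1$. For $r=0$ this follows from Lemma 8(c), since stage $0$ assigns only level $0$. If the claim holds for $r\le h$, then $i$ also accepts $f_r(i)$ at time $j_r$. Hence $g_{j_r}(i)\ge f_r(i)$. As Events 1 and 2 do not occur, $i$ accepts $g_{j_r}(i)$ at time $j_{r+1}$. Lemma 8(b) completes the induction.

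In particular, $v^T_i\ge f_h(i)$. Let $\bar v$ arise from $v^T$ by lowering the entries at both final positions to their values under $f_h$. By Lemma 8(b),

$$(\omega^T,\bar v)\text{ is violated.}\tag{4}$$

Next, let $r\le h$ be the last index for which $i$ does not accept $f_{r-1}(i)+\Delta_r$ at time $j_r$. It exists because level $R$ is never accepted. All later tests of the binary search succeed, so

$$f_h(i)+1=f_{r-1}(i)+\Delta_r.$$

Since Event 3 does not occur, $(\omega^T,v^{j_r}[i\mapsto f_h(i)+1])$ is satisfied. If $i'$ is the other final position, then

$$v^{j_r}[i\mapsto f_h(i)+1]\ \le\ \bar v[i\mapsto\bar v_i+1,\ i'\mapsto\bot].$$

By Lemma 8(b), $\omega^T$ is satisfied with the vector on the right. The same holds with $i$ and $i'$ interchanged. Lemma 8(d) now contradicts (4). □

**Corollary 15.** *No oracle-polynomial algorithm, deterministic or randomized with bounded error, separates a sparsest formulation of every independence system given by a membership oracle.*

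*Proof.* On infeasible binary points, such an algorithm returns inequalities of polynomial encoding length $\varphi$. The points in Definition 7 then have polynomial encoding length, so $\tau$ is polynomial as well. Apply Theorem 14 with $k=\lfloor n/2^{91}\rfloor$. □

**Remark 16.** Any two of minimum sparsity, short inequalities, and few oracle calls can be achieved together. The usual circuit inequalities give the first two, Proposition 6 gives the first and third, and no-good cuts give the last two [9, Theorem 15]. Moreover, the hard systems $X_H$ are packing programs. By Theorem 4, their difficulty comes from not having access to their rows.

## 5 General Binary Sets

For an independence system, a sparsest inequality that cuts off a given infeasible binary point is easy to find greedily. Without down-closedness, even this fails, and by a large margin. A set consisting of one point has minimum sparsity $1$. The following proof uses pruning as in the study of membership comparable sets [15].

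**Theorem 17.** *Fix $0<\varepsilon<1$. Suppose a polynomial-time algorithm, given a Boolean circuit that accepts exactly one point $\hat x\in\{0,1\}^n$, where $\hat x\ne0$, returns an inequality with at most $n^{1-\varepsilon}$ non-zero coefficients that holds for $\hat x$ and is violated by $0$. Then $\mathcal{NP}=\mathcal{RP}$.*

*Proof.* By Valiant and Vazirani [16], it suffices to decide in polynomial time whether a formula $\psi$ is satisfiable, under the promise that it has at most one satisfying assignment. Let $\psi$ have $m$ variables. Put $N=(m+1)^{\lceil1/\varepsilon\rceil}$ and $n=N(m+1)$, so that $n^{1-\varepsilon}<N$.

Given distinct prefixes $p_1,\dots,p_N$ of equal length, split the $n$ variables into $N$ blocks of size $m+1$. Construct a Boolean circuit that accepts $x$ if and only if $x$ vanishes outside one block $j$ and equals $(1,y)$ on it, where $y$ extends $p_j$ and satisfies $\psi$. Run the algorithm with its time bound enforced.

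If some $p_j$ extends to a satisfying assignment, the support of the returned inequality meets block $j$ and misses another block. We can discard the prefix of a missed block. If no prefix extends, discarding any prefix is harmless, so we do that whenever the output does not have the required form.

Start with the empty prefix. In each of $m$ rounds, extend all prefixes by one bit in both ways and discard prefixes until fewer than $N$ remain. A satisfying assignment survives, and it is found by testing the survivors. □

## 6 Conclusion and Outlook

Hardness of a particular sparsest formulation does not imply hardness of the others: knapsack sets and explicit packing programs always have one that is easy to separate. With only a membership oracle, minimum sparsity and efficient separation are incompatible even for independence systems, whatever coefficients are chosen.

Our lower bound uses that a violated inequality has no room for variables beyond one circuit. We do not know whether all independence systems have oracle-polynomially separable formulations of sparsity $2\sigma(X)$, or of sparsity polynomial in $\sigma(X)$ and $\log n$. It is also open whether Corollary 15 has an analogue for independence systems given by Boolean circuits under a standard complexity assumption, and whether the right-hand sides in Theorem 4 can be made substantially stronger.
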